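\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\title{Secret Random Projection Alone Gives Optimal Differential Privacy in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much differential privacy (DP) dimensionality reduction itself can contribute to federated learning (FL). We consider clients who aggregate $r$-dimensional Johnson--Lindenstrauss (JL) projections of their $d$-dimensional gradients. Existing guarantees for this scheme come from additive noise, and without noise it is known not to be private. We show that additive noise becomes unnecessary once (i) the projection is hidden from the observer and (ii) training stops when the received signal becomes weak. For every smooth loss, the noise-free iteration with an ordinary tolerance test has worst-case DP at checkpoints about $d/r$ rounds apart. For well-conditioned strongly convex losses it attains the minimax error up to logarithms. If the projection also has a slightly random gain, all iterates can be published, for arbitrary losses of bounded sensitivity. The projection error then protects as well as Gaussian noise of the same variance, up to a factor $1+o(1)$. This yields the minimax rates for nonsmooth convex and strongly convex losses, the former with the constant of the classical bound for noisy gradient descent. A logarithmic reduced dimension $r$ suffices throughout.
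\end{abstract}

\section{Introduction}
In FL over a multiple-access channel (MAC), a parameter server (PS) receives the sum of the clients' signals. Linear dimensionality reduction suits such over-the-air computation (\emph{AirComp}) because it commutes with the sum. Sonee, Rini and Huang \cite{SRH} combined a JL projection with artificial noise in their \emph{DPRP-FedSGD} scheme, and argued that reducing the dimension also improves privacy. Their gain arises because a fixed noise power is spread over fewer dimensions. The randomness of the projection appears only as a cost: it inflates the sensitivity and slows convergence by a factor $d/r$.

Yet the error responsible for that slowdown is nearly isotropic and Gaussian, like the noise that is added for privacy. Can it replace that noise? The difficulty is that the error is proportional to the gradient, so it vanishes where the optimizer is heading.

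\subsubsection*{Literature Review}
Private aggregation schemes, with or without compression, usually rely on additive noise \cite{Seif,SRH,ChenSA,ChenAmp}. The projected iteration is also the random-direction method of zeroth-order optimization \cite{NS}, whose private versions add noise to the projections \cite{DPZero,Tang}. The last two works raised the question whether the random directions provide privacy themselves. Gupta, Razaviyayn and Sharan \cite{Gupta} answered negatively for a fixed number of iterations, even on strongly convex losses.

On the positive side, a secret JL transform privatizes a matrix whose singular values are large \cite{Blocki}. The closest work is that of Hu \emph{et al.} \cite{Hu}. They study the map $g\mapsto U\T Ug$ and prove noise-free DP for a vector query that is suitably aligned on neighbouring datasets. Gradients near an optimum have no such alignment. Hendrikx \emph{et al.} \cite{Relative} add Gaussian noise that scales with the query norm, under a relative sensitivity assumption. Hiding iterates amplifies the privacy of noisy gradient descent \cite{FMTT,AT} and of noisy zeroth-order descent \cite{Chien}, but those arguments use the added noise. We know of no earlier worst-case guarantee at the optimal rate for training whose only protection is the projection.

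\subsubsection*{Contributions}
We show that a stopping rule removes the obstruction found in \cite{Gupta}. Let $\Delta$ be the sensitivity of the average gradient $g$.
\begin{itemize}
\item With a random gain, one round has Gaussian DP parameter $(1+o(1))\sqrt r\Delta/\|g\|$. This cost depends on the data, but it can be read off the received signal. Stopping when it exhausts a budget gives worst-case DP for the whole trajectory (Theorem~\ref{th:all}).
\item Without the gain, a single round can already cost $\sqrt d\Delta/\|g\|$. We prove that $d/r$ consecutive rounds cost no more than this, up to logarithms. Hence the iteration of \cite{SRH} with a small constant step, no noise and a tolerance test is private at its checkpoints (Theorem~\ref{th:plain}).
\item The sum $\sum_t\|g_t\|^{-2}$, which measures privacy loss, also measures the progress of a subgradient method. The first scheme therefore attains the minimax rates of private convex optimization (Theorem~\ref{th:conv}). The second does so, up to logarithms, for well-conditioned losses (Theorem~\ref{th:convplain}).
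\end{itemize}

\subsubsection*{Notation}
$[n]=\{1,\ldots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $2\le r\le d$. The letters $c,C$ and the symbol $O(\cdot)$ stand for absolute constants, and $\tilde O$ also hides logarithms.

\section{Preliminaries}
\subsection{Federated Stochastic Gradient Descent (FedSGD)}
The $n$ clients minimize $F=\frac1n\sum_{i\in[n]}F_i$, where $F_i$ depends on the dataset of client $i$. Let $g(w)$ be the average of their gradients, or of fixed choices of subgradients. Write $g_t=g(w_t)$, and let $\xi(w)=F(w)-\inf F$ be the optimality gap. Two inputs are \emph{neighbouring} if they differ at one client. We assume that their fields satisfy
\begin{equation}\label{eq:sens}
\sup_w\|g(w)-g'(w)\|\le\Delta .
\end{equation}
This holds with $\Delta=2G/n$ if each $F_i$ is a $G$-Lipschitz function plus a common regularizer. No lower bound on $\|g\|$ is assumed.

\subsection{Dimensionality-reduction via Random Projection}
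A random projection matrix (RPM) $U\in\R^{r\times d}$ has i.i.d.\ $\N(0,1)$ entries. We use the following standard decomposition.
\begin{lemma}\label{lem:dec}
For $g\ne0$ let $e=g/\|g\|$ and $\chi=\|Ue\|$. Then
\begin{equation}\label{eq:dec}
u:=\frac{U\T Ug}{\|Ug\|}=\chi e+\zeta,\qquad U\T Ug=\chi^2g+\chi\|g\|\zeta ,
\end{equation}
where $\chi^2$ is chi-squared with $r$ degrees of freedom and $\zeta\sim\N(0,I-ee\T)$. The variables $\chi$, $\zeta$ and $Ug/\|Ug\|$ are independent, and the last is uniform on the sphere.
\end{lemma}
\begin{IEEEproof}
$Ue$ is standard Gaussian and independent of $U(I-ee\T)$. Given $Ue$, the vector $\zeta=(I-ee\T)U\T Ue/\chi$ has law $\N(0,I-ee\T)$.
\end{IEEEproof}

\subsection{Differential Privacy}
Two laws $P,Q$ are \emph{$(\epsilon,\delta)$-close} if $P(\mathcal S)\le e^\epsilon Q(\mathcal S)+\delta$ for all events $\mathcal S$, and the same holds with $P,Q$ exchanged. It suffices that $|\ln(dP/dQ)|\le\epsilon$ with probability $1-\delta$ under each law. They are \emph{$\mu$-close} if they are $(\epsilon,\delta_\mu(\epsilon))$-close for all $\epsilon\ge0$, where $\delta_\mu$ is the optimal such curve for $\N(0,1)$ and $\N(\mu,1)$. A scheme is $(\epsilon,\delta)$-DP, or $\mu$-Gaussian DP \cite{DRS}, if the observer's views on neighbouring inputs are close in the corresponding sense. We use three known facts.
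\begin{itemize}
\item[(F1)] \cite[Th.~4.1]{GLL} If $V,V'$ are $1$-strongly convex on a convex set and $V-V'$ is $\mu$-Lipschitz there, the laws on that set with densities proportional to $e^{-V}$ and $e^{-V'}$ are $\mu$-close.
\item[(F2)] \cite{ST} Consider two random sequences whose $t$-th terms, given any common past, are $\mu_t$-close. If $\mu_t$ is a function of that past and always $\sum_t\mu_t^2\le\mu^2$, the sequences are $\mu$-close.
\item[(F3)] \cite[Th.~3.20]{DR} If instead each of $M$ terms is conditionally $(\epsilon_0,\delta_0)$-close, with $\epsilon_0\le1$, the sequences are $(\epsilon_0\sqrt{2M\ln(1/\delta_1)}+2M\epsilon_0^2,\ M\delta_0+\delta_1)$-close for every $\delta_1\in(0,1)$.
\end{itemize}

\subsection{MAC AirComp}\label{sec:mac}
Each client projects its gradient with a common RPM and inverts its channel as in \cite{SRH}. After rescaling, the channel output is
\begin{equation}\label{eq:mac}
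(Ug+\sigma z)/\sqrt r,\qquad z\sim\N(0,I_r),
\end{equation}
where $\sigma\ge0$ collects receiver noise and artificial noise. Our main interest is $\sigma=0$. Since $Ug+\sigma z=[U\ z]\binom{g}{\sigma}$, noise acts as one more gradient coordinate, with the constant value $\sigma$. Appending it preserves \eqref{eq:sens} and Lipschitz continuity, and deleting it from the view is post-processing. It therefore suffices to prove privacy for $\sigma=0$.

\section{Problem Formulation and Proposed Approach}
To an observer who knows $U$, \eqref{eq:mac} is a Gaussian mechanism with parameter $\|U(g-g')\|/\sigma$, and there is no privacy at $\sigma=0$. The projection can thus protect the data only from those who do not hold its seed. We consider such an observer, who may know everything except the RPMs, the gains defined below, and the data of one client. This is the usual central model of DP. Remark~\ref{rem:ps} treats a curious PS. Nothing is claimed against holders of the seed.

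\subsection{Secret Random Projection (SRP-FedSGD) Scheme}
Fix a privacy target $\mu$ and a maximum number of rounds $T$. Put $\beta=\mu^2/(r\Delta^2)$ and $b_0=0$. Round $t$ proceeds as follows.

\noindent{\bf RPM construction:} Draw a fresh RPM $U_t$ and an independent scalar $\nu_t\sim\N(0,1/r)$.

\noindent{\bf Gradient projection and \emph{AirComp}:} Obtain $y_t=e^{\nu_t}(U_tg_t+\sigma z_t)/\sqrt r$.

\noindent{\bf Stopping:} Put $a_t=\|y_t\|^{-2}\in(0,\infty]$ and $b_t=b_{t-1}+a_t$. If $b_t>\beta$, stop.

\noindent{\bf Update:} Otherwise publish $y_t$ and $\hat g_t=U_t\T y_t/\sqrt r$. Compute $w_{t+1}$ by any rule from the published values.

The view consists of all published values and the stopping time. The gain $e^{\nu_t}$ only rescales the step, by a relative amount of order $r^{-1/2}$. The stopping rule is related to privacy filters \cite{RRUV} and to propose-test-release \cite{DL}. Here the cost being tracked is itself secret, and no noise is added to measure it.

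\subsection{Plain Scheme}
The plain scheme has no gain and repeats the update of \cite{SRH} with a constant step $\eta$:
\begin{equation}\label{eq:plain}
w_{t+1}=w_t-\frac\eta r\,U_t\T(U_tg_t+\sigma z_t).
\end{equation}
It runs for at most $K$ \emph{epochs} of $m=2^J$ rounds, where $J=\lfloor\log_2(d/r)\rfloor$. Before each epoch it measures \eqref{eq:mac} with a fresh RPM, and it stops if the norm is at most a tolerance $\tau$. The view consists of the \emph{checkpoints}, that is, the public initial model and the model after each completed epoch.

\section{Main Results}
We first prove privacy for both schemes, without convexity. We then show that their stopping rules leave enough time to converge.

\subsection{DP analysis}
\begin{theorem}\label{th:all}
Assume only \eqref{eq:sens}. Let $0<\gamma\le1$, $0<\delta_0\le1/2$ and
\begin{equation}\label{eq:JL}
r\ge C\gamma^{-2}\big(\mu^2+\ln(T/\delta_0)\big).
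\end{equation}
For every $\sigma\ge0$, every update rule and every $\epsilon\ge0$, \emph{SRP-FedSGD} is
\[
\big(\epsilon,\ \delta_{(1+\gamma)\mu}(\epsilon)+(1+e^\epsilon)\delta_0\big)\text{-DP}.
\]
If $\sigma^2\ge Cr\Delta^2/(\gamma\mu^2)$, this remains true when the view also contains the signal $y_t$ that caused the stop.
\end{theorem}
\begin{IEEEproof}
The projection hides the direction of the gradient and the gain hides its length. See Appendix~\ref{app:A}.
\end{IEEEproof}

\begin{remark}\label{rem:ps}
Suppose the link delivers exact sums, and the clients apply the gain and supply the noise. The PS can then relay $y_t$ without knowing the seed, while the clients compute $\hat g_t$. The last sentence of Theorem~\ref{th:all} protects against this PS even if it sees every signal and every model. The required noise variance is of the order needed for \emph{one} round. With a public seed, $T$ rounds need $\sigma^2\approx Tr\Delta^2/\mu^2$ under optimal composition.
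\end{remark}

The gain cannot simply be deleted from Theorem~\ref{th:all}. By Lemma~\ref{lem:dec}, for $V=U\T Ug$ the statistic $\|V\|^2/\ip Vg$ is chi-squared with $r+d-1$ degrees of freedom. If $V$ is generated from $(1+\theta)g$ instead, the same statistic is multiplied by $1+\theta$. One plain step thus reveals relative changes $\theta$ of order $d^{-1/2}$, however small $r$ is. The next theorem says that a whole epoch reveals hardly more.

\begin{theorem}\label{th:plain}
There are absolute constants $c_0,C$ with the following property. Assume \eqref{eq:sens}, and let $g$ be $L$-Lipschitz on $\R^d$ for every input. Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $\Lambda=\ln(Kd/\delta)$. If
\begin{equation}\label{eq:cond}
r\ge C\Lambda,\qquad 0<\eta\le\frac{c_0r}{dL},\qquad
\tau\ge\frac{C\Delta\Lambda}{\epsilon}\sqrt{dK(J+2)},
\end{equation}
then the plain scheme is $(\epsilon,\delta)$-DP for every $\sigma\ge0$.
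\end{theorem}
\begin{IEEEproof}
Small rank-one changes of the hidden RPMs steer the run on one input towards the run on the other, over phases of decreasing length. See Appendix~\ref{app:B}.
\end{IEEEproof}

\subsection{Convergence analysis}
Let $F$ be convex on a closed convex set $\mathcal W$ of diameter $R$, with $\|g\|\le G$ there, and measure $\xi$ against the minimum over $\mathcal W$. Run \emph{SRP-FedSGD} from $w_1\in\mathcal W$ with $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_t\hat g_t)$ and $T=\lceil2\beta(G^2+\sigma^2)\rceil+1$. If it stops in round $N$, define
\[
\bar w_p=\beta^{-p}\Big[\sum_{t<N}(b_t^p-b_{t-1}^p)\,w_t+(\beta^p-b_{N-1}^p)\,w_N\Big],\qquad p\in\{1,2\}.
\]
This average is a function of the view.

\begin{theorem}\label{th:conv}
Assume \eqref{eq:JL}. There is an event $\mathcal E$ of probability at least $1-\delta_0$ on which the scheme stops by round $T$, and the following hold for every $\sigma\ge0$.

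(a) With $\eta_t=a_tR\sqrt{r/(\beta(d+2r))}$,
\begin{equation}\label{eq:cvx}
\E[\xi(\bar w_1)\mid\mathcal E]\le(1+\gamma)\,\frac{R\Delta}{\mu}\big(\sqrt{d+2r}+\sqrt r\big).
\end{equation}

(b) If $F$ is $\lambda$-strongly convex and $\eta_t=4a_t/(\lambda b_t)$, then
\begin{equation}\label{eq:scvx}
\E[\xi(\bar w_2)\mid\mathcal E]\le\frac{(8d+18r)\Delta^2}{\lambda\mu^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:C}. Steps proportional to $\|g_t\|^{-2}$, stopped when their sum is large, are known in non-private optimization \cite{Bay}. The same sum is now the privacy loss.
\end{IEEEproof}

\begin{remark}
Take $\Delta=2G/n$ and $\mu=c\epsilon/\sqrt{\ln(1/\delta)}$ with $\epsilon\le1$. The two bounds become
\[
O\Big(\frac{GR\sqrt{d\ln(1/\delta)}}{n\epsilon}\Big)\quad\text{and}\quad O\Big(\frac{G^2d\ln(1/\delta)}{\lambda n^2\epsilon^2}\Big).
\]
For $\delta=o(1/n)$ and $d\le n^2\epsilon^2$, no $(\epsilon,\delta)$-DP algorithm has a better dependence on $n,d,\epsilon$ \cite{BST}. For $r=o(d)$ and $\gamma\to0$, \eqref{eq:cvx} tends to $R\Delta\sqrt d/\mu$. This is the classical bound for uncompressed noisy gradient descent with unlimited rounds, including its constant. By comparison, the strongly convex bound of \cite{SRH}, which holds against a PS that knows the seed, is of order $d/(\sqrt r\,n\epsilon)$ at its best $T$, up to logarithms.
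\end{remark}

\begin{theorem}\label{th:convplain}
Let $F$ be $L$-smooth on $\R^d$ with initial gap at most $\xi_0$. Run the plain scheme with $\sigma=0$, $r\ge C\Lambda$, and $\eta,\tau$ at their limits in \eqref{eq:cond}. It uses the channel at most $2Kd$ times, and with probability $1-\delta$ its last checkpoint $w$ satisfies the following.

(a) If $F$ is $\lambda$-strongly convex, then $\xi(w)\le\max\{2\tau^2/\lambda,\ \xi_0e^{-c_0K\lambda/(4L)}\}$. A choice $K=\tilde O(L/\lambda)$ gives
\[
\xi(w)=\tilde O\Big(\frac L\lambda\cdot\frac{d\Delta^2}{\lambda\epsilon^2}\Big).
\]

(b) Without convexity, if $K\tau^2>128L\xi_0/c_0$ then $\|\nabla F(w)\|\le2\tau$. The least such $K$ gives $\|\nabla F(w)\|^2=\tilde O(\Delta\sqrt{dL\xi_0}/\epsilon+d\Delta^2/\epsilon^2)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}
The strongly convex lower bound of \cite{BST} uses quadratics with $L=\lambda$. So (a) is minimax optimal up to logarithms when $L/\lambda$ is bounded.

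\section{Numerical Illustration}
The following calculation replaces squared norms by their means and ignores the gain. It is only an illustration and is not used in any proof. For $F_i(w)=\frac12\|w-x_i\|^2$ with $\|x_i\|\le1$, the fastest noise-free step is $\eta=r/(d+r+1)$. Each round then multiplies the mean squared error $D_t$ by $1-\eta$. The budget spent in the first $T$ rounds is
\[
\sum_{t\le T}\frac{r\Delta^2}{D_t}\approx\frac{(d+1)\Delta^2}{D_{T+1}} .
\]
The scheme therefore stops at error about $(d+1)\Delta^2/\mu^2$, whereas the Gaussian mechanism has error $d\Delta^2/\mu^2$. Take $n=1000$ and $d=10^4$ as in \cite{SRH}, with $\mu=1$, $r=100$ and $D_1=1$. Both errors are then $0.04$, and the scheme stops after about $324$ rounds. The optimization error left at that time plays the role of the privacy noise.

\section{Conclusion}
A secret JL projection and a stopping rule give worst-case DP at the optimal rate without additive noise. The variance behind the $d/r$ slowdown of projected FedSGD is converted into privacy. The proofs need Gaussian RPMs and a logarithmic number of rows. Whether Theorem~\ref{th:plain} extends to $r=1$, or to Rademacher and Achlioptas matrices, remains open.

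\appendices
\section{Proof of Th.~\ref{th:all}}\label{app:A}
By Lemma~\ref{lem:dec}, $\hat g=\|y\|u/\sqrt r$, and $y/\|y\|$ is uniform and independent of $(u,\|y\|)$. The output of a round is therefore a post-processing of $(u,\|y\|)$.

\begin{lemma}\label{lem:round}
Let $0<\gamma_1\le c$, and suppose $\theta:=\|g-g'\|/\max(\|g\|,\|g'\|)\le\gamma_1/4$. The laws of $(u,\|y\|)$ under $g$ and $g'$ are each within total variation $Ce^{-c\gamma_1^2r}$ of two laws that are $(1+C\gamma_1)\sqrt r\,\theta$-close.
\end{lemma}
\begin{IEEEproof}
Assume $\|g\|\ge\|g'\|$. Identify a plane containing $g,g'$ with $\mathbb C$, so that $g>0$ and $g'=g\exp(\ell+\mathrm i\phi)$ with $|\phi|\le\pi$. The series of the logarithm gives
\begin{equation}\label{eq:log}
\sqrt{\ell^2+\phi^2}\le\theta/(1-\theta)\le\gamma_1/2 .
\end{equation}
Under both inputs, the part of $u$ orthogonal to the plane is standard Gaussian and independent of the rest. Discard it, and let $x=(x_1,x_2)$ be the part in the plane. Put $e=(1,0)$ and $e'=(\cos\phi,\sin\phi)$. By Lemma~\ref{lem:dec}, the two densities of $x$ are proportional to
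\[
\exp(-\|x\|^2/2)\,\ip xe_+^{\,r-1}\quad\text{and}\quad \exp(-\|x\|^2/2)\,\ip x{e'}_+^{\,r-1}.
\]
Condition both on the disc $\mathcal K$ of radius $\gamma_1\sqrt r$ about $\sqrt r\,e$. Since $\|e-e'\|\le\gamma_1/2$, this changes each law by at most $Ce^{-c\gamma_1^2r}$.

On $\mathcal K$ both negative log-densities are $1$-strongly convex. They differ by a constant plus $(r-1)H(x)$, where
\[
H(x)=\ln\frac{\ip x{e'}}{\ip xe}=\ln\Big(\cos\phi+\frac{x_2}{x_1}\sin\phi\Big).
\]
On $\mathcal K$ we have $|H|\le C\gamma_1|\phi|$ and
\[
\|\nabla H(x)\|=\frac{\|x\|\,|\sin\phi|}{\ip xe\ip x{e'}}\le(1+C\gamma_1)\frac{|\phi|}{\sqrt r}.
\]
By (F1) the conditioned laws of $x$ are $(1+C\gamma_1)\sqrt r|\phi|$-close.

Next, $\|y\|=\exp(\nu)\ip xg/\sqrt r$. Given $x$, the variable $\sqrt r\ln\|y\|$ is thus Gaussian with unit variance, and its two means differ by $\sqrt r\,|\ell+H(x)|\le\sqrt r(|\ell|+C\gamma_1|\phi|)$. By (F2) the joint laws are $(1+C\gamma_1)\sqrt{r(\ell^2+\phi^2)}$-close. Now use \eqref{eq:log}.
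\end{IEEEproof}

Fix neighbouring inputs, and let $\gamma_1$ be a small constant multiple of $\gamma$. Define
\[
\theta_t=\Delta/\max(\|g(w_t)\|,\|g'(w_t)\|)\in(0,\infty].
\]
For this fixed pair, $\theta_t$ is a function of the public past. Modify both runs by an \emph{auxiliary rule}: announce a stop in round $t$, without measuring, if $\sum_{j\le t}r\theta_j^2>(1+2\gamma_1)\mu^2$.

Except with probability $CTe^{-c\gamma_1^2r}$, we have $e^{2\nu_j}\chi_j^2/r\le1+\gamma_1$ in all rounds. On this event, under either input,
\begin{equation}\label{eq:track}
r\theta_j^2\le(1+\gamma_1)\,r\Delta^2a_j\quad\text{for all }j.
\end{equation}
So whenever the auxiliary rule fires, $b_t>\beta$ and the real scheme stops in that round too. The modification thus changes the view only off this event.

Every round measured in a modified run has $\theta_t\le2\mu/\sqrt r\le\gamma_1/4$, by \eqref{eq:JL}. Replace its two conditional laws by those of Lemma~\ref{lem:round}, at a total cost $CTe^{-c\gamma_1^2r}$ in total variation. The auxiliary rule bounds $\sum r\theta_t^2$ over the measured rounds on every path. By (F2), the resulting sequences are $(1+C\gamma_1)\mu$-close, hence $(1+\gamma)\mu$-close. The views are post-processings of these sequences. By \eqref{eq:JL} each view has been changed by at most $\delta_0$, which proves the first claim.

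For the second claim, the appended coordinate gives $\theta_t\le\Delta/\sigma$, so $r\theta_t^2\le\gamma_1\mu^2$. If round $t$ is reached, then $b_{t-1}\le\beta$, and \eqref{eq:track} gives $\sum_{j<t}r\theta_j^2\le(1+\gamma_1)\mu^2$. On the event above, the auxiliary rule therefore never fires. The last signal is then among the measurements already accounted for. \hfill$\blacksquare$

\section{Proof of Th.~\ref{th:plain}}\label{app:B}
By Sec.~\ref{sec:mac} take $\sigma=0$; replacing $d$ by $d+1$ affects only constants. Write $S_t=U_t\T U_t/r$ and $q_k=\sqrt{kd/r}$. For $k\le d/r$ we have $k\le q_k\le d/r$.

Here ``w.h.p.'' means with probability at least $1-\delta_0$, where $\delta_0=e^{-C'\Lambda}$ and $C'$ is a large absolute constant. We use $O(Kd)$ such events, so their total failure probability is below $\delta/4$. The constants are chosen in this order: $C_0$ from Lemma~\ref{lem:conc}; then $A=10$ and $B=15(C_0+1)$; then a small $\gamma$; then a small $c_0$; and last a large $C$ in \eqref{eq:cond}.

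\subsection{Three lemmas}
\begin{lemma}\label{lem:conc}
Let $k\le d/r$. Let $v_t$ be determined before $U_t$ is drawn, with $\|v_t\|\le v$, and let $e$ be a fixed unit vector. Then w.h.p., for all $j\in[k]$,
\[
\Big\|\sum_{t\le j}S_tv_t\Big\|\le C_0q_kv,\qquad |\ip e{S_jv_j-v_j}|\le\gamma\|v_j\| .
\]
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:dec}, $S_tv_t=(\chi_t^2/r)v_t+(\chi_t\|v_t\|/r)\zeta_t$. The second bound follows from chi-squared and Gaussian tails, since $r\ge C\Lambda$. W.h.p.\ all $\chi_t^2\le2r$, and then the first terms sum to at most $2kv\le2q_kv$ in norm. The second terms, multiplied by $1\{\chi_t^2\le2r\}$, are martingale differences. Their sum is sub-Gaussian with variance proxy $2kv^2/r$ in every direction. The maximal inequality and a $\frac12$-net of size $5^d$ bound all partial sums by $O(q_kv)$, except with probability $e^{-d}$.
\end{IEEEproof}
Below, the bounds on $v_t$ are proved by induction on $t$. Formally, we apply the lemma with $v_t$ replaced by zero whenever its bound fails, and the induction shows that no replacement occurs.

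\begin{lemma}\label{lem:scale}
If $N\ge\Lambda$ and $|\vartheta|\sqrt N\le1/2$, the log-likelihood ratio of $\N(0,I_N)$ and $\N(0,(1+\vartheta)I_N)$ is $O(|\vartheta|\sqrt{N\Lambda})$ w.h.p.\ under either law.
\end{lemma}
\begin{IEEEproof}
It equals $\frac N2\ln(1+\vartheta)-\frac{\vartheta\|x\|^2}{2(1+\vartheta)}$, and w.h.p.\ $\|x\|^2=N+O(\sqrt{N\Lambda})$.
\end{IEEEproof}

The next lemma compares single steps from two nearby points. It tolerates a much larger displacement across the gradient than along it.
\begin{lemma}\label{lem:last}
Let $\|g\|=1$, $\|g'-g\|\le\theta$, $|\ip gD|\le\theta$ and $\|D\|\le\theta\sqrt{d/r}$. If $\epsilon_1:=\theta\sqrt{d\Lambda}$ is below a small constant, then $U\T Ug$ and $U\T Ug'-rD$ are $(O(\epsilon_1),\delta_0)$-close.
\end{lemma}
\begin{IEEEproof}
For any $g\neq0$, Lemma~\ref{lem:dec} shows that $V=U\T Ug$ has component $\chi^2\|g\|$ along $g$. Given this component, the rest is Gaussian with variance $\ip Vg$ per coordinate. So the density of $V$ on $\{\ip Vg>0\}$ is
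\[
p_g(V)=c_{r,d}\,\|g\|^{1-r}\ip Vg^{(r-d-1)/2}\exp\Big(-\frac{\|V\|^2}{2\ip Vg}\Big).
\]
Put $h=g'-g$, $E=rD$, $h_1=\ip gh$ and $E_1=\ip gE$. Then $|E_1|\le r\theta$ and $\|E\|\le\theta\sqrt{dr}$. Write $V=\chi^2g+\chi\zeta$ and $X=\chi^2+\|\zeta\|^2$. W.h.p.,
\[
\chi^2=r+O(\sqrt{r\Lambda})\ge r/2,\quad X=r+d-1+O(\sqrt{d\Lambda}),\quad
\ip\zeta h=O(\theta\sqrt\Lambda),\quad \ip\zeta E=O(\epsilon_1\sqrt r).
\]
Define $a,b$ by $\ip{V+E}{g'}=\chi^2(1+a)$ and $\|V+E\|^2=\chi^2(X+b)$. Then
\begin{align*}
a&=h_1+\frac{E_1}{\chi^2}+\frac{\ip\zeta h}\chi+\frac{\ip Eh}{\chi^2}=h_1+\frac{E_1}r+O(\epsilon_1/r),\\
b&=2E_1+\frac{2\ip\zeta E}\chi+\frac{\|E\|^2}{\chi^2}=2E_1+O(\epsilon_1).
\end{align*}
Each of the four terms of $a$ is $O(\theta)$. Using also $d\theta^2\le\epsilon_1$, we obtain
\begin{align*}
\ln\frac{p_g(V)}{p_{g'}(V+E)}
&=(r-1)\ln\|g'\|+\frac{d+1-r}2\ln(1+a)+\frac12\Big(\frac{X+b}{1+a}-X\Big)\\
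&=(r-1)h_1+\frac{d+1-r-X}2\,a+\frac b2+O(\epsilon_1)\\
&=(r-1)(h_1-a)+E_1+O(\epsilon_1)=O(\epsilon_1).
\end{align*}
For the other law, exchange $g,g'$, replace $D$ by $-D$ and rescale. The hypotheses persist with $O(\theta)$ in place of $\theta$, because $|\ip{g'}D|\le\theta+\theta\|D\|\le2\theta$.
\end{IEEEproof}

\subsection{The coupling}
Fix neighbouring inputs with fields $g,g'$. Divide each epoch into $J$ \emph{phases} of lengths $m/2,m/4,\ldots,1$, followed by one last round. We define two laws $P,Q$ on \emph{records}. For each epoch, a record lists the outcome of the test, one block of matrices $U_t'$ per phase, and the next checkpoint.
\begin{itemize}
\item Under $Q$, run the scheme with $g'$ and record its RPMs as $U_t'$.
\item Under $P$, run the scheme with $g$ and RPMs $U_t$, but record $U_t'=U_tM$. The invertible matrix $M$, chosen below, is constant during a phase and is determined by the earlier record.
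\end{itemize}
The checkpoints have the correct laws under $P$ and $Q$. Within an epoch, a record determines two paths from the current checkpoint. The path $w_t$ is driven by $g$ and $U_t=U_t'M^{-1}$, and the path $w_t'$ is driven by $g'$ and $U_t'$. The next checkpoint is one fresh step from the first path under $P$, and from the second path under $Q$.

Put $D_t=(w_t'-w_t)/\eta$, $g_t=g(w_t)$ and $g_t'=g'(w_t')$. Count time from the start of a phase of length $k$, and let $\rho_0=\|g_0\|$ and $e=g_0/\rho_0$. Call the record \emph{regular} at that time if
\begin{equation}\label{eq:inv}
\rho_0\ge\tau/6,\qquad|\ip e{D_0}|\le Ak\Delta,\qquad\|D_0\|\le Bq_k\Delta .
\end{equation}
Before the last round use the same definition with $k=1$. If the record is not regular, take $M=I$. Otherwise take
\begin{equation}\label{eq:M}
M=I+\frac{es\T}{\rho_0},\qquad s=\frac1k\Big(D_0-\frac12\ip e{D_0}e\Big).
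\end{equation}
Let $\psi=k/q_k=\sqrt{kr/d}$. By \eqref{eq:cond}, $\Delta\sqrt{d/r}\le\gamma\rho_0$. Hence
\begin{equation}\label{eq:s}
D_0-ks=k\ip es e,\qquad|\ip es|\le A\Delta/2,\qquad\|s\|\le B\Delta/\psi\le B\gamma\rho_0 .
\end{equation}
In particular $M$ is invertible.

\subsection{The record stays regular under $P$}
We work on the events of Lemma~\ref{lem:conc}.

\emph{The gradient changes slowly.} Let $\rho$ be the gradient norm at the start of an epoch. If $\rho<\tau/3$, the test stops the scheme w.h.p. So assume $\rho\ge\tau/3$. As long as the gradients have norm at most $2\rho$, the path stays within $2\rho\eta C_0d/r$ of the checkpoint. The gradient then changes by at most $2C_0c_0\rho\le\rho/2$. By induction,
\begin{equation}\label{eq:slow}
\rho/2\le\|g_t\|\le2\rho\quad\text{throughout the epoch}.
\end{equation}
This gives the first condition in \eqref{eq:inv}. The same estimate within a phase, with $4C_0c_0\le\gamma$, gives
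\begin{equation}\label{eq:turn}
\|g_t-g_0\|\le2\rho L\eta C_0q_k\le\gamma\psi\rho_0,\qquad0\le t\le k .
\end{equation}

\emph{One phase.} An epoch starts with $D=0$, so it suffices to show that a phase preserves regularity. Put $v_t=Mg_t'-g_t$. The primed path uses the matrix $M\T S_tM$, so
\begin{equation}\label{eq:rec}
D_{t+1}=D_t-S_tv_t-\alpha_ts,\qquad\alpha_t=\ip e{S_t(g_t+v_t)}/\rho_0 .
\end{equation}
We show by induction that $\|D_t\|\le4Bq_k\Delta$. If this holds at time $t$, then $\|g_t'-g_t\|\le\Delta+L\eta\|D_t\|\le2\Delta$, provided $4Bc_0\le1$. Write
\[
v_t=\ip es e+h_t,\qquad h_t=g_t'-g_t+\ip s{g_t'-g_0}\,e/\rho_0 .
\]
By \eqref{eq:s} and \eqref{eq:turn}, $\|h_t\|\le2\Delta+3B\gamma\Delta\le3\Delta$. Therefore $\|v_t\|\le A\Delta$ and $\|g_t+v_t-g_0\|\le(1+A)\gamma\rho_0$. The second bound of Lemma~\ref{lem:conc} now gives $|\alpha_t-1|\le2A\gamma$. Summing \eqref{eq:rec} gives $\|D_{t+1}\|\le(B+C_0A+2B)q_k\Delta\le4Bq_k\Delta$, which closes the induction.

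By \eqref{eq:s} and \eqref{eq:rec}, the displacement at the end of the phase is
\[
D_k=k\ip es e-\sum_{t<k}(\alpha_t-1)s-\sum_{t<k}S_tv_t .
\]
Its norm satisfies
\begin{equation}\label{eq:end1}
\|D_k\|\le(A/2+2AB\gamma+C_0A)\,q_k\Delta\le(C_0+1)Aq_k\Delta .
\end{equation}
Along $e$, the term $k\ip es$ cancels against the main part of $\sum_t\ip e{v_t}$. What remains is
\[
|\ip e{D_k}|\le\sum_{t<k}\Big(|\alpha_t-1||\ip es|+\|h_t\|+\gamma\|v_t\|\Big)\le(A^2\gamma+3+A\gamma)k\Delta\le4k\Delta .
\]
By \eqref{eq:turn}, the new direction $e^+=g_k/\|g_k\|$ has $\|e^+-e\|\le2\gamma\psi$. Since $\psi q_k=k$,
\begin{equation}\label{eq:end2}
|\ip{e^+}{D_k}|\le4k\Delta+2\gamma(C_0+1)Ak\Delta\le5k\Delta .
\end{equation}
With our $A$ and $B$, \eqref{eq:end1} and \eqref{eq:end2} imply \eqref{eq:inv} for the next phase, of length $k/2$. When $k=1$ they imply it for the last round. So under $P$ the record is always regular, except with probability $\delta/4$.

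\subsection{Composition}
Let $\tilde P$ agree with $P$, except that it uses the conditional law of $Q$ for the last round of an epoch if the record is then irregular. The total variation between $P$ and $\tilde P$ is at most $\delta/4$. We claim that each term of the record is conditionally $(\epsilon_0,O(\delta_0))$-close under $\tilde P$ and $Q$, with $\epsilon_0=O(\Delta\sqrt{d\Lambda}/\tau)$.

\emph{Tests.} If both gradient norms are at most $\tau/2$, both runs stop w.h.p. Otherwise both norms exceed $\tau/3$. The measurements are then centered Gaussian vectors in $\R^r$ with variance ratio $1+O(\Delta/\tau)$, and Lemma~\ref{lem:scale} applies.

\emph{Phases.} The block has $kr=d\psi^2$ independent rows, with covariance $M\T M$ under $\tilde P$ and $I$ under $Q$. At most two eigenvalues of $M\T M$ differ from one. By \eqref{eq:s} they differ by $O(\Delta/(\psi\tau))$. Apply Lemma~\ref{lem:scale} to each of them with $N=kr$.

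\emph{Last rounds.} For a regular record, $\|g_0'-g_0\|\le\Delta+L\eta\|D_0\|\le2\Delta$. Let $w^+$ be the next checkpoint. The vector $r(w_0-w^+)/\eta$ is distributed as $U\T Ug_0$ under $\tilde P$ and as $U\T Ug_0'-rD_0$ under $Q$. Divide by $\rho_0$ and apply Lemma~\ref{lem:last} with $\theta=B\Delta/\rho_0$.

The record has at most $K(J+2)$ terms. By (F3) with $\delta_1=\delta/4$ and by \eqref{eq:cond}, $\tilde P$ and $Q$ are $(\epsilon,\delta/2)$-close. Hence $P(\mathcal S)\le e^\epsilon Q(\mathcal S)+\delta$ for every event $\mathcal S$ on the checkpoints. Exchanging the two inputs completes the proof. \hfill$\blacksquare$

\section{Proofs of Th.~\ref{th:conv} and Th.~\ref{th:convplain}}\label{app:C}
\subsection{Theorem~\ref{th:conv}}
Apply Lemma~\ref{lem:dec} to the vector $(g_t,\sigma)$. The pairs $(\chi_t,\nu_t)$ are i.i.d.\ and can be drawn in advance, independently of the Gaussian vectors that generate the $\zeta_t$. Let $\gamma_1$ be a small constant multiple of $\gamma$. Let $\mathcal E$ be the event that $|\nu_t|\le\gamma_1$ and $|\chi_t^2/r-1|\le\gamma_1$ for all $t\le T$. By \eqref{eq:JL} it has probability at least $1-\delta_0$.

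Fix a sequence of pairs in $\mathcal E$. Then $\|y_t\|^2=(1+O(\gamma_1))(\|g_t\|^2+\sigma^2)$, so the scheme stops by round $T$. Moreover $a_t$, $\eta_t$ and the event $\{t<N\}$ are determined before $\zeta_t$ is drawn. Let $\E_t$ average over $\zeta_t$, and put $d'=d+2r$. By \eqref{eq:dec},
\[
\E_t\hat g_t=\kappa_tg_t,\qquad\kappa_t=e^{\nu_t}\chi_t^2/r=1+O(\gamma_1),\qquad\E_t\|\hat g_t\|^2\le\frac{d'}{ra_t}.
\]
Let $w^*$ minimize $F$ on $\mathcal W$ and put $R_t=\|w_t-w^*\|$. For $t<N$,
\begin{equation}\label{eq:step}
\E_tR_{t+1}^2\le R_t^2-2\eta_t\kappa_t\ip{g_t}{w_t-w^*}+\frac{\eta_t^2d'}{ra_t}.
\end{equation}

(a) Use $\ip{g_t}{w_t-w^*}\ge\xi(w_t)$ and sum \eqref{eq:step}. Since $\sum_{t<N}a_t\le\beta$,
\[
\E\sum_{t<N}a_t\xi(w_t)\le(1+O(\gamma_1))\,R\sqrt{\beta d'/r}.
\]
The last weight satisfies $\beta-b_{N-1}\le\min(\beta,a_N)\le\sqrt{\beta a_N}$, and $\xi(w_N)\le R\|g_N\|\le(1+O(\gamma_1))R/\sqrt{a_N}$. Their product is at most $(1+O(\gamma_1))R\sqrt\beta$. This also holds if $a_N=\infty$, since then $\xi(w_N)=0$. Add the two bounds, divide by $\beta=\mu^2/(r\Delta^2)$ and use Jensen's inequality to obtain \eqref{eq:cvx}.

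(b) Now $\ip{g_t}{w_t-w^*}\ge\xi(w_t)+\lambda R_t^2/2$ and $\kappa_t\ge1/2$. Multiply \eqref{eq:step} by $b_t^2$ and use $b_t^2-2a_tb_t\le b_{t-1}^2$:
\[
\E_t\,b_t^2R_{t+1}^2\le b_{t-1}^2R_t^2-\frac{4a_tb_t}\lambda\xi(w_t)+\frac{16a_td'}{\lambda^2r}.
\]
Since $b_t^2-b_{t-1}^2\le2a_tb_t$, summing gives $\E\sum_{t<N}(b_t^2-b_{t-1}^2)\xi(w_t)\le8\beta d'/(\lambda r)$. The last weight is at most $2\beta a_N$, and $\xi(w_N)\le\|g_N\|^2/(2\lambda)\le1/(\lambda a_N)$. So the last term contributes at most $2\beta/\lambda$. Dividing by $\beta^2$ gives \eqref{eq:scvx}. \hfill$\blacksquare$

\subsection{Theorem~\ref{th:convplain}}
The number of channel uses is at most $K(m+1)r\le2Kd$. With probability $1-\delta$, \eqref{eq:slow} holds in every epoch, and every round and test has $\chi^2\in[r/2,2r]$ and $\|\zeta\|^2\le2d$. Then $\ip{g_t}{S_tg_t}\ge\|g_t\|^2/2$ and $\|S_tg_t\|^2\le8(d/r)\|g_t\|^2$. For $c_0\le1/16$, smoothness gives
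\[
F(w_{t+1})\le F(w_t)-\eta\|g_t\|^2/4 .
\]
Also $m\eta\ge c_0/(2L)$. A test that stops the scheme implies $\|g\|\le2\tau$, and one that does not implies $\|g\|\ge\tau/2$.

(a) Strong convexity gives $\|g\|^2\ge2\lambda\xi$. If a test stops the scheme, then $\xi\le2\tau^2/\lambda$. Otherwise each of the $Km$ rounds multiplies the gap by at most $1-\eta\lambda/2$. For the stated rate take $K=\lceil\frac{4L}{c_0\lambda}\ln(2+\lambda\xi_0\epsilon^2/(d\Delta^2))\rceil$.

(b) By \eqref{eq:slow}, every completed epoch lowers $F$ by at least $m\eta(\tau/4)^2/4\ge c_0\tau^2/(128L)$. So $K$ epochs cannot be completed, and a test stops the scheme. Since $\tau^2=\tilde\Theta(dK\Delta^2/\epsilon^2)$, the least admissible $K$ is $\tilde O(1+\epsilon\sqrt{L\xi_0/d}/\Delta)$, which gives the stated rate. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{SRH} A. Sonee, S. Rini, and Y.-C. Huang, ``Wireless federated learning with limited communication and differential privacy,'' arXiv:2106.00564, 2021.
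\bibitem{Seif} M. Seif, R. Tandon, and M. Li, ``Wireless federated learning with local differential privacy,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{ChenSA} W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, and A. T. Suresh, ``The fundamental price of secure aggregation in differentially private federated learning,'' in \emph{Proc. ICML}, 2022.
\bibitem{ChenAmp} W.-N. Chen, D. Song, A. \"Ozg\"ur, and P. Kairouz, ``Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{NS} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol. 17, 2017.
\bibitem{DPZero} L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He, ``DPZero: Private fine-tuning of language models without backpropagation,'' in \emph{Proc. ICML}, 2024.
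\bibitem{Tang} X. Tang, A. Panda, M. Nasr, S. Mahloujifar, and P. Mittal, ``Private fine-tuning of large language models with zeroth-order optimization,'' arXiv:2401.04343, 2024.
\bibitem{Gupta} D. Gupta, M. Razaviyayn, and V. Sharan, ``On the inherent privacy of zeroth order projected gradient descent,'' arXiv:2507.05610, 2025.
\bibitem{Blocki} J. Blocki, A. Blum, A. Datta, and O. Sheffet, ``The Johnson--Lindenstrauss transform itself preserves differential privacy,'' in \emph{Proc. IEEE FOCS}, 2012.
\bibitem{Hu} Y. Hu, J. D\"ungler, B. Sch\"olkopf, and A. Sanyal, ``LoRA and privacy: When random projections help (and when they don't),'' arXiv:2601.21719, 2026.
\bibitem{Relative} H. Hendrikx, P. Mangold, and A. Bellet, ``The relative Gaussian mechanism and its application to private gradient descent,'' in \emph{Proc. AISTATS}, 2024.
\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, ``Privacy amplification by iteration,'' in \emph{Proc. IEEE FOCS}, 2018.
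\bibitem{AT} J. M. Altschuler and K. Talwar, ``Privacy of noisy stochastic gradient descent: More iterations without more privacy loss,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Chien} E. Chien, W.-N. Chen, and P. Li, ``Privacy amplification in differentially private zeroth-order optimization with hidden states,'' arXiv preprint, 2025.
\bibitem{DRS} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. Roy. Statist. Soc. B}, vol. 84, 2022.
\bibitem{GLL} S. Gopi, Y. T. Lee, and D. Liu, ``Private convex optimization via exponential mechanism,'' in \emph{Proc. COLT}, 2022.
\bibitem{ST} A. Smith and A. Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv:2210.17520, 2022.
\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.
\bibitem{RRUV} R. Rogers, A. Roth, J. Ullman, and S. Vadhan, ``Privacy odometers and filters: Pay-as-you-go composition,'' in \emph{Proc. NeurIPS}, 2016.
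\bibitem{DL} C. Dwork and J. Lei, ``Differential privacy and robust statistics,'' in \emph{Proc. ACM STOC}, 2009.
\bibitem{Bay} A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin, and A. Titov, ``Mirror descent and convex optimization problems with non-smooth inequality constraints,'' in \emph{Large-Scale and Distributed Optimization}. Springer, 2018.
\bibitem{BST} R. Bassily, A. Smith, and A. Thakurta, ``Private empirical risk minimization: Efficient algorithms and tight error bounds,'' in \emph{Proc. IEEE FOCS}, 2014.
\end{thebibliography}
\end{document}
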